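\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}

\def\dd{\boldsymbol{d}}
\def\yy{\boldsymbol{y}}
\def\eps{\varepsilon}
\def\gmax{g^{\max}}
\def\Pb{\textup{P$^{\max}_{\mathrm{return}}$}}
\def\Clear{\textsc{Clear}}
\def\Test{\textsc{Test}}
\def\Copy{\textsc{Copy}}
\def\Conj{\textsc{And}}
\def\Guess{\textsc{Guess}}

\title[The maximum waiting time of returning shuttles]{A constant-factor approximation and a factor-two barrier for the maximum waiting time of returning shuttles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A fleet of shuttles serves a terminal whose demand is known in advance. Users are infinitesimal, loading takes a positive time proportional to the load, and each shuttle comes back a fixed positive time after it has left. Daudet and Meunier gave an algorithm for minimizing the maximum waiting time whose complexity is exponential in the size of the fleet, and left open the design of an efficient one. We give a $(25/4+\eps)$-approximation algorithm that uses no extra shuttle. For any piecewise affine demand, its running time is polynomial in the input size and in an a priori bound on the number of departures, which is linear in the size of the fleet. We also prove that, when all the data are part of the input, every ratio below $2$ is NP-hard to achieve.
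\end{abstract}

\maketitle

\section{Introduction}

Daudet and Meunier~\cite{DM} modeled the transport of trucks through the Channel Tunnel as follows. Users reach a terminal at known times, they are loaded by batches into shuttles, and the timetable has to keep their waiting time small. When each shuttle leaves only once, these authors minimize the maximum waiting time to any accuracy with a binary search. Real shuttles come back and leave again. For that case, and for arrival rates bounded away from zero, they reach an additive error $O(S^2/M)$ in time $O(\beta^{3S}M^{3S+2})$, where $S$ is the number of shuttles, $M$ an accuracy parameter, and $\beta$ a function of the other data. They could run this algorithm only for $S=1$, and they singled out an efficient algorithm for several shuttles as a remaining challenge.

The dispatching of returning vehicles is an old topic in transportation science. Newell~\cite{Newell}, Salzborn~\cite{Salzborn}, and Hurdle~\cite{Hurdle} replaced the timetable by a dispatching rate, the last two under a constraint on the fleet; see~\cite{Fan} for a recent account. These continuous models do not provide worst-case guarantees for actual timetables. In scheduling theory, the shuttles are batching machines and the users are identical jobs with release dates. Baptiste~\cite{Baptiste} gave polynomial algorithms for one machine, including the case where the duration of a batch grows with its size. Condotta, Knust, and Shakhlevich~\cite{CKS} and Koehler and Khuller~\cite{KK} gave polynomial algorithms for several machines when the duration of a batch is constant. The shuttle problem has both several machines and load-dependent durations. The same combination is met when inference requests are batched on a pool of processors under a latency bound~\cite{Symphony}. We know of no published constant-factor guarantee in polynomial time for the shuttle problem, and of no published hardness result.

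The difficulty is that errors pile up. A shuttle that takes slightly too many users comes back slightly late, and it can keep this delay for the rest of the day. The optimal waiting time may be far smaller than the duration of a round trip, so a small error repeated at each trip can ruin the approximation ratio.

We show that the best ratio achievable in polynomial time is nevertheless a constant, and that this constant lies between $2$ and $25/4$ unless $\mathrm{P}=\mathrm{NP}$. The algorithm runs the greedy procedure of~\cite{DM} as if the fleet were unlimited, and uses the outcome to set up a linear program with two variables per departure. Its analysis cuts an optimal timetable into individual seats, discards some empty ones, and assembles the others into new shuttle trips. The lower bound stores bits in the delays of the shuttles and lets neighboring shuttles compute with them. The average waiting time, which is the other objective of~\cite{DM}, is not considered here.

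\section{Model}

\subsection{The problem}

We use the model and the notation of~\cite{DM}. There are $S$ shuttles of capacity $C>0$, all in the terminal at time $0$. Users are infinitesimal, arrive during $[0,T]$, and are assigned to the departures in their order of arrival. The loading of a shuttle cannot start before all its users are there, and it lasts $\nu x$ for a load $x$. The shuttle is back $\pi$ time units after its departure. We assume throughout that $\nu>0$ and $\pi>0$. Problem \Pb{} asks for a timetable minimizing the largest time between the arrival of a user and the departure of his shuttle.

\subsection{The demand}

The amount of users arrived during $[0,t]$ is $D(t)$, where $D$ is nondecreasing and upper semicontinuous, with $D(T)>0$. We set $D(t)=0$ for $t<0$ and $D(t)=D(T)$ for $t>T$. Let
$$\tau(y)=\inf\{t\in[0,T]\colon D(t)>y\}\qquad\mbox{and}\qquad\bar\tau(y)=\inf\{t\in[0,T]\colon D(t)\geq y\},$$
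with $\tau(D(T))=T$. Both maps are nondecreasing, $\bar\tau$ is lower semicontinuous, and $D(\bar\tau(y))\geq y$ \cite[Lemmas~1 and~2]{DM}. We identify the users with the points $u\in(0,D(T)]$, user $u$ arriving at time $\bar\tau(u)$. The inequality just recalled and the definitions give
\begin{equation}\label{eq:tau}
\bar\tau(u)\leq t\iff u\leq D(t),\qquad\mbox{and}\qquad\bar\tau(y)\leq\tau(y)\leq\bar\tau(u)\quad\mbox{whenever $y<u$.}
\end{equation}

\subsection{Mathematical model}

The $j$th departure occurs at time $d_j$ and carries the users in $(y_{j-1},y_j]$, where $y_0=0$. Its loading starts at time $\ell_j=d_j-\nu(y_j-y_{j-1})$. Problem \Pb{} is
$$
\begin{array}{rl@{\hspace{1cm}}lr}
\operatorname{Min} & \displaystyle\gmax(\dd,\yy)=\max_{j\colon y_j>y_{j-1}}\big(d_j-\tau(y_{j-1})\big)\smallskip\\
\mbox{s.t.} & y_j-y_{j-1}\leq C & j\geq1 & \textup{(i)}\\
& y_{j-1}\leq y_j & j\geq1 & \textup{(ii)}\\
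& d_{j-1}\leq d_j & j\geq2 & \textup{(iii)}\\
& \lim_{j\to\infty}y_j=D(T) & & \textup{(iv)}\\
& \bar\tau(y_j)\leq\ell_j & j\geq1 & \textup{(v)}\\
& d_j+\pi\leq\ell_{j+S} & j\geq1. & \textup{(vi)}
\end{array}
$$
Its optimal value is denoted by $OPT$. The program displayed in~\cite{DM} imposes (iii) only for $j\leq S$. Our results hold for both versions, since the solutions we build satisfy (iii) for all $j$ and we never assume (iii) of a solution we are given.

A finite list of $N$ departures satisfying the constraints, with $y_N=D(T)$, is regarded as a feasible solution. Indeed, it can be completed by empty departures at times $\max(T,d_N)+(j-N)\pi$ for $j>N$.

\begin{claim}\label{claim:basic}
A feasible solution of value at most $h$ has the following properties.
\begin{itemize}
\item[(a)] Every user waits at most $h$, and every loading lasts at most $h$.
\item[(b)] Every instant belongs to at most $S$ of the intervals $[\ell_j,d_j+\pi)$.
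\item[(c)] We have $d_j\geq\lfloor(j-1)/S\rfloor\pi$, and at most $S(1+(T+h)/\pi)$ departures are nonempty.
\end{itemize}
\end{claim}

\begin{proof}
If $u\in(y_{j-1},y_j]$, then $\tau(y_{j-1})\leq\bar\tau(u)\leq\ell_j\leq d_j\leq\tau(y_{j-1})+h$, which gives (a). By (vi), intervals whose indices are equal modulo $S$ are disjoint, which gives (b). The first part of (c) comes from $d_j\geq0$ and (vi). The second part follows because no nonempty departure occurs after $T+h$.
\end{proof}

\subsection{Computational model}

All the data are part of the input; this differs from~\cite{DM}, where only $S$ varies. The numbers are rational, and $D$ is piecewise affine, with jumps allowed, and is given by the list of its pieces.

Waiting until $T$ and then sharing the users equally among the shuttles gives a feasible solution of value at most
$$U=T+\frac{\nu D(T)}{S}+\frac{\pi D(T)}{CS}.$$
By Claim~\ref{claim:basic}, a solution of value at most $U$ has at most
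$$\bar N=S\left(1+\frac{T+U}{\pi}\right)=S+\frac{2ST}{\pi}+\left(\frac\nu\pi+\frac1C\right)D(T)$$
nonempty departures. This is essentially the bound of \cite[Proposition~3]{DM}. Since the timetable has to be written down, we call an algorithm \emph{polynomial} if its running time is polynomial in the input size and in $\bar N$.

\section{Main results}

\subsection{A constant ratio is achievable}

The algorithm behind the first theorem is described and analyzed in Section~\ref{sec:upper}.

\begin{theorem}\label{thm:upper}
For every rational $\eps\in(0,1)$, a feasible solution $(\dd,\yy)$ of \Pb{} with
$$\gmax(\dd,\yy)\leq(1+\eps)\min\left(\frac{25}4OPT,\;4\,OPT+3\nu C\right)$$
can be computed in time polynomial in the input size, $\bar N$, and $\log\frac1\eps$.
\end{theorem}

The guarantee depends neither on the size of the fleet nor on the length of the period, and the arrival rate need not be bounded below. The proof rests on the following fact: up to a constant factor on the waiting time, a limited fleet needs no more departures than an unlimited one.

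\begin{proposition}\label{prop:few}
Suppose that \Pb{} has a feasible solution of value at most $h$. Let $N^*$ be the smallest number of nonempty departures in a solution of value at most $h$ when the size of the fleet can be chosen freely. Then \Pb{}, with its $S$ shuttles, has a feasible solution of value at most $25h/4$ with at most $N^*$ nonempty departures.
\end{proposition}

Here is why some care is needed. Take $\nu=C=1$ and $S=k+1$, and let $k$ users arrive together every $\pi+k/(k+1)$ time units. With $k+1$ departures for each group, everybody waits less than $1$. If the same $k$ shuttles serve every group, their delay grows by $1/(k+1)$ each time and is unbounded. One can still manage with $k$ departures per group and a waiting time below $2$, by staggering the loadings and rotating through the whole fleet.

\subsection{No ratio below two is achievable}

The second theorem is proved in Sections~\ref{sec:lower} and~\ref{sec:lemmas}.

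\begin{theorem}\label{thm:lower}
For every fixed $\eps\in(0,1)$, it is NP-hard to approximate \Pb{} within a factor $2-\eps$. This holds even if $\nu=1$, $D$ is a step function, and all the data are integers written in unary. It also holds if the loads are required to be integers.
\end{theorem}

On such instances, $\bar N$ is polynomial in the input size. Hence \Pb{} has no polynomial approximation scheme unless $\mathrm{P}=\mathrm{NP}$, in contrast with the problem without return \cite[Theorem~1]{DM}. In the reduction, the size of the fleet, the capacity, and the number of trips per shuttle are all unbounded. We do not know where the exact threshold lies in $[2,25/4]$.

\section{A constant ratio is achievable}\label{sec:upper}

In this section, users are measured by their loading time: we replace $D$ by $\nu D$ and $C$ by $\nu C$, so that $\nu=1$. This changes neither $OPT$, $U$, nor $\bar N$.

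\subsection{The algorithm}

For a tentative value $h>0$, set
$$c=\min(C,h)\qquad\mbox{and}\qquad H=3h+3c+\min\left(h,\frac{h^2}{4c}\right).$$
We have $H\leq4h+3c$, which is at most $11h/2$ if $c\leq h/2$. On $[h/2,h]$, the map $c\mapsto3c+h^2/(4c)$ is increasing. Therefore
\begin{equation}\label{eq:H}
H\leq\min\left(\tfrac{25}4h,\;4h+3C\right).
\end{equation}

The \emph{test for $h$} has two steps. The first one is the greedy recursion of \cite[Section~5.1]{DM}. Let $a_0=0$ and, as long as $a_{j-1}<D(T)$, let
$$t_j=\tau(a_{j-1}),\qquad a_j=\max\big\{y\leq\min(a_{j-1}+C,D(T))\colon\bar\tau(y)+y-a_{j-1}\leq t_j+h\big\}.$$
The maximum exists because $\bar\tau$ is lower semicontinuous and $y=a_{j-1}$ is admissible. The sequences $(a_j)$ and $(t_j)$ are nondecreasing. If the recursion needs more than $S(1+(T+h)/\pi)$ steps, the test fails. Otherwise, let $N$ be the index at which it stops, so that $a_N=D(T)$.

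The second step is to solve the following system, which is linear in the variables $d_j$ and $y_j$:
\begin{equation}\label{eq:LP}\tag{L$_h$}
\left\{\begin{array}{l@{\hspace{1cm}}l}
y_0=0,\quad y_N=D(T)\\
0\leq y_j-y_{j-1}\leq c & j=1,\ldots,N\\
d_{j-1}\leq d_j & j=2,\ldots,N\\
d_{j-S}+\pi+(y_j-y_{j-1})\leq d_j & j=S+1,\ldots,N\\
D(t_j-h-c)\leq y_{j-1},\quad y_j\leq D(t_j+h+c) & j=1,\ldots,N\\
t_j+h+c+(y_j-y_{j-1})\leq d_j\leq t_j-h-c+H & j=1,\ldots,N.
\end{array}\right.
\end{equation}
The test succeeds if \eqref{eq:LP} has a solution.

The algorithm is a binary search with this relaxed test, in the manner of Hochbaum and Shmoys~\cite{HS}. It starts with $h^-=D(T)/\bar N$ and $h^+=U$. While $h^+>(1+\eps)h^-$, it tests $h=(h^-+h^+)/2$, and it replaces $h^+$ by $h$ in case of success and $h^-$ by $h$ in case of failure. It finally returns a solution of $(\mathrm{L}_{h^+})$.

\subsection{Proofs of Theorem~\ref{thm:upper} and Proposition~\ref{prop:few}}

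We need three lemmas. The third one is the core of the argument and is proved in the next subsection.

\begin{lemma}\label{lem:sound}
Every solution of \eqref{eq:LP} is a feasible solution of \Pb{} of value at most $H$.
\end{lemma}

\begin{proof}
Only (v) and the value have to be checked. From $y_j\leq D(t_j+h+c)$ we get $\bar\tau(y_j)\leq t_j+h+c\leq\ell_j$. From $D(t_j-h-c)\leq y_{j-1}$ we get $\tau(y_{j-1})\geq t_j-h-c\geq d_j-H$.
\end{proof}

\begin{lemma}\label{lem:anchor}
Let $(\dd^*,\yy^*)$ be a feasible solution of value at most $h$, for a fleet of any size. Then the greedy recursion stops, and $a_j-a_{j-1}\leq c$ for all $j$. Moreover, $(\dd^*,\yy^*)$ has nonempty departures $\sigma(1)<\cdots<\sigma(N)$ such that, if $(\alpha_j,\beta_j]$ denotes the set of users of departure $\sigma(j)$, we have
$$\alpha_j\leq a_{j-1}<\beta_j\leq a_j\qquad\mbox{and}\qquad t_j\leq\ell^*_{\sigma(j)}\leq d^*_{\sigma(j)}\leq t_j+h.$$
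\end{lemma}

\begin{proof}
If $a_{j-1}<D(T)$, there is a unique departure $\sigma(j)$ with $\alpha_j\leq a_{j-1}<\beta_j$. By~\eqref{eq:tau}, we have $\ell^*_{\sigma(j)}\geq\bar\tau(\beta_j)\geq t_j$, and we also have $d^*_{\sigma(j)}\leq\tau(\alpha_j)+h\leq t_j+h$. Since $\beta_j-a_{j-1}\leq\beta_j-\alpha_j\leq C$ and $\bar\tau(\beta_j)+\beta_j-a_{j-1}\leq d^*_{\sigma(j)}$, the value $y=\beta_j$ is admissible in the definition of $a_j$. Thus $\beta_j\leq a_j$. It follows that $\sigma$ is increasing, and the recursion stops because there are finitely many nonempty departures. Finally, $\bar\tau(a_j)\geq t_j$ implies $a_j-a_{j-1}\leq h$, and $a_j-a_{j-1}\leq C$ holds by definition.
\end{proof}

\begin{lemma}\label{lem:main}
If \Pb{} has a feasible solution of value at most $h$, then \eqref{eq:LP} has a solution.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
Lemma~\ref{lem:anchor} gives $N\leq N^*$. We conclude with Lemmas~\ref{lem:main} and~\ref{lem:sound} and inequality~\eqref{eq:H}.
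\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Claim~\ref{claim:basic}(c) and Lemmas~\ref{lem:anchor} and~\ref{lem:main}, the test succeeds whenever there is a feasible solution of value at most $h$. In particular, it succeeds for $U$, and a failure for $h$ implies $OPT\geq h$. A solution of value at most $U$ has a load at least $D(T)/\bar N$, so the initial value of $h^-$ is at most $OPT$ by Claim~\ref{claim:basic}(a). Thus, during the whole search, $h^-\leq OPT$ and the test succeeds for $h^+$. At the end, $h^+\leq(1+\eps)OPT$, and the guarantee follows from Lemma~\ref{lem:sound} and~\eqref{eq:H}.

The number of tests is $O\big(1+\log\frac{U\bar N}{\eps D(T)}\big)$. Each test has at most $\bar N+1$ greedy steps. In each step, $a_j$ is found by scanning the pieces of $D$, and it is an affine function of $a_{j-1}$ with coefficients of polynomial size. The numbers $a_j$ and $t_j$ have therefore polynomial size. The system \eqref{eq:LP} has $O(\bar N)$ variables and constraints, and it is solved in polynomial time by linear programming.
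\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}

Fix a feasible solution $(\dd^*,\yy^*)$ of value at most $h$. Its loads $x_i^*=y_i^*-y_{i-1}^*$ are at most $c$ by Claim~\ref{claim:basic}(a).

\subsubsection*{Cutting the departures into seats}

Counting the fleet in seats goes back at least to Hurdle~\cite{Hurdle}. To account for the loading, we let an occupied seat stay away longer than an empty one.

A \emph{seat} is a pair $(i,s)$, where $i$ is a nonempty departure and $s\in(0,c]$. Sets of seats are measured with the Lebesgue measure in $s$, summed over $i$. The seat $(i,s)$ is \emph{occupied} by user $y^*_{i-1}+s$ if $s\leq x_i^*$, and it is \emph{empty} otherwise. We give it a start $\lambda$ and an end $\mu$:
$$\lambda=\ell_i^*+s,\qquad\mu=\begin{cases}\lambda+c&\mbox{if the seat is occupied,}\\ \lambda&\mbox{if it is empty.}\end{cases}$$
The starts of the seats of departure $i$ fill $(\ell^*_i,\ell^*_i+c]$ uniformly. The ends of its empty seats fill $(d_i^*,\ell_i^*+c]$ and those of its occupied seats fill $(\ell_i^*+c,d_i^*+c]$. Together, the ends thus fill $(d_i^*,d_i^*+c]$ uniformly.

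Call a seat \emph{busy} during $[\lambda,\mu+\pi)$. The seats of departure $i$ that are busy at time $t$ have measure
$$\int_0^c\big(\mathbf 1[\ell_i^*+s\leq t]-\mathbf 1[d_i^*+s+\pi\leq t]\big)\,ds=\int_0^c\mathbf 1\big[t-s\in[\ell_i^*,d_i^*+\pi)\big]\,ds.$$
Summing over $i$ and using Claim~\ref{claim:basic}(b), we get that
\begin{equation}\label{eq:busy}
\mbox{at any time, the busy seats have measure at most $cS$.}
\end{equation}
Furthermore, Claim~\ref{claim:basic}(a) and Lemma~\ref{lem:anchor} give
\begin{align}
\bar\tau(u)<\lambda\leq\mu&\leq\bar\tau(u)+h+c&&\mbox{for the seat of user $u$,}\label{eq:user}\\
t_j<\lambda\leq\mu&\leq t_j+h+c&&\mbox{for every seat of departure $\sigma(j)$.}\label{eq:anchor}
\end{align}
We write $e_j=t_j+h+c$.

\subsubsection*{Discarding empty seats}

We form $N$ groups of seats, each of measure $c$, that together contain all the occupied seats. This step is an explicit instance of the Mendelsohn--Dulmage principle~\cite{MD} for combining two matchings.

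Set $z_N=D(T)$ and $z_{j-1}=\max(\alpha_j,z_j-c)$ for $j=N,\ldots,1$. Since $\alpha_j\leq a_{j-1}$ and $a_j-c\leq a_{j-1}$, a backward induction gives $z_j\leq a_j$ for all $j$; in particular $z_0=0$. We also have $z_j\geq\beta_j$: this is clear for $j=N$, and otherwise $z_j\geq\alpha_{j+1}\geq\beta_j$. Hence
$$\alpha_j\leq z_{j-1}\leq a_{j-1}<\beta_j\leq z_j\leq a_j\qquad\mbox{and}\qquad z_j-z_{j-1}\leq c.$$
Let the group $\Omega_j$ consist of the seats of the users in $(z_{j-1},z_j]$, together with an interval of empty seats of departure $\sigma(j)$ of measure $c-(z_j-z_{j-1})$. There are enough such seats. Indeed, either $z_{j-1}=z_j-c$ and none is needed, or $z_{j-1}=\alpha_j$ and the measure needed is at most $c-(\beta_j-\alpha_j)$. The groups are disjoint. From now on we consider only the seats in $\Omega=\Omega_1\cup\cdots\cup\Omega_N$, for which \eqref{eq:busy} remains true.

\begin{claim}\label{claim:groups}
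Let $j\in\{1,\ldots,N\}$ and $x=a_j-a_{j-1}$.
\begin{itemize}
\item[(a)] Every seat of $\Omega_j\cup\cdots\cup\Omega_N$ has $\lambda>t_j$.
\item[(b)] Every seat of $\Omega_1\cup\cdots\cup\Omega_j$ has $\mu\leq e_j$, except for a set of occupied seats of measure at most $x$, on which $\mu\leq e_j+h-x$.
\end{itemize}
\end{claim}

\begin{proof}
A seat of $\Omega_i$ either belongs to departure $\sigma(i)$, in which case \eqref{eq:anchor} applies, or is occupied by a user $u\in(a_{i-1},a_i]$. In the second case, we use \eqref{eq:user} and \eqref{eq:tau}. If $i\geq j$, then $\bar\tau(u)\geq\tau(a_{j-1})=t_j$. If $i<j$, then $\bar\tau(u)\leq\bar\tau(a_{j-1})\leq t_j$. If $i=j$, then $\bar\tau(u)\leq\bar\tau(a_j)\leq t_j+h-x$ by the definition of $a_j$.
\end{proof}

\subsubsection*{Assembling new departures}

We sort the starts and the ends separately. Let $F(t)$ and $G(t)$ be the measures of $\{\lambda\leq t\}$ and $\{\mu\leq t\}$ in $\Omega$. These functions are continuous. For $v\in(0,Nc]$, define
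$$\lambda^\uparrow(v)=\min\{t\colon F(t)\geq v\}\qquad\mbox{and}\qquad\mu^\uparrow(v)=\min\{t\colon G(t)\geq v\}.$$
From $\lambda\leq\mu\leq\lambda+c$ we get $\lambda^\uparrow\leq\mu^\uparrow\leq\lambda^\uparrow+c$. Property~\eqref{eq:busy} reads $F(t)-G(t-\pi)\leq cS$. Applied to $t=\lambda^\uparrow(v+cS)$, it gives $G(t-\pi)\geq v$, that is,
\begin{equation}\label{eq:fleet}
\mu^\uparrow(v)+\pi\leq\lambda^\uparrow(v+cS)\qquad\mbox{for $0<v\leq(N-S)c$.}
\end{equation}
We now average over intervals of length $c$. For $j=1,\ldots,N$, set
$$\hat\ell_j=\frac1c\int_{(j-1)c}^{jc}\lambda^\uparrow,\qquad\hat d_j=\frac1c\int_{(j-1)c}^{jc}\mu^\uparrow,\qquad y_j=\sum_{i=1}^j(\hat d_i-\hat\ell_i),\qquad d_j=\hat d_j+h+c,$$
and $y_0=0$. We check that $(\dd,\yy)$ satisfies \eqref{eq:LP}.

\subsubsection*{The first four lines}

We have $y_N=\frac1c\int_\Omega(\mu-\lambda)$, which is the measure of the occupied seats, namely $D(T)$. The load $y_j-y_{j-1}=\hat d_j-\hat\ell_j$ lies in $[0,c]$. The sequence $(d_j)$ is nondecreasing because $\mu^\uparrow$ is. Averaging \eqref{eq:fleet} gives $\hat d_{j-S}+\pi\leq\hat\ell_j$, which is the fourth line.

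\subsubsection*{The fifth line}

Let $A_j=\{\lambda\leq\lambda^\uparrow(jc)\}$ and $B_j=\{\mu\leq\mu^\uparrow(jc)\}$, with $A_0=B_0=\varnothing$. Both sets have measure $jc$. Among the subsets of $\Omega$ of that measure, $A_j$ minimizes the integral of $\lambda$, and $B_j$ minimizes the integral of any nondecreasing function of $\mu$. Since $cy_j=\int_{B_j}\mu-\int_{A_j}\lambda$, we obtain
$$\int_{B_j}(\mu-\lambda)\leq cy_j\leq\int_{A_j}(\mu-\lambda).$$
Denoting by $\operatorname{occ}(\cdot)$ the measure of the occupied seats in a set, this means
$$\operatorname{occ}(B_j)\leq y_j\leq\operatorname{occ}(A_j).$$

We first bound $\operatorname{occ}(A_j)$ from above. If $\lambda^\uparrow(jc)\leq e_j$, the users seated in $A_j$ have arrived by time $e_j$ according to \eqref{eq:user}, and $\operatorname{occ}(A_j)\leq D(e_j)$. Otherwise, by Claim~\ref{claim:groups}(b), $A_j$ contains all the empty seats of $\Omega_1\cup\cdots\cup\Omega_j$. Their measure is $jc-z_j$, so $\operatorname{occ}(A_j)\leq z_j\leq a_j\leq D(t_j+h)$. In both cases, $y_j\leq D(t_j+h+c)$.

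We now bound $\operatorname{occ}(B_{j-1})$ from below. By Claim~\ref{claim:groups}(a), the set $\{\mu\leq t_j\}$ has measure at most $(j-1)c$, so it is contained in $B_{j-1}$ up to a null set. By \eqref{eq:user}, it contains the seats of all users arrived by time $t_j-h-c$. Thus $y_{j-1}\geq D(t_j-h-c)$.

\subsubsection*{The sixth line}

Claim~\ref{claim:groups}(a) gives $F(t_j)\leq(j-1)c$, hence $\hat\ell_j\geq t_j$. This is the left inequality. For the right one, write $r^+=\max(r,0)$ and let $x=a_j-a_{j-1}$. The minimality of $B_j$ and Claim~\ref{claim:groups}(b) give
$$c(\hat d_j-e_j)\leq\int_0^{jc}(\mu^\uparrow-e_j)^+=\int_{B_j}(\mu-e_j)^+\leq\int_{\Omega_1\cup\cdots\cup\Omega_j}(\mu-e_j)^+\leq x(h-x).$$
Since $x\leq c$, we have $x(h-x)\leq\min(ch,h^2/4)$. Therefore
$$d_j\leq t_j+2h+2c+\min\left(h,\frac{h^2}{4c}\right)=t_j-h-c+H,$$
and the proof of Lemma~\ref{lem:main} is complete.\qed

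\section{No ratio below two is achievable}\label{sec:lower}

\subsection{Programs on a row of bits}

Consider cells $1,\ldots,S$ holding bits $b_1,\ldots,b_S$, initially all $0$. A \emph{program} is a sequence of instructions of the following kinds.
\begin{itemize}
\item $\Clear(k)$ sets $b_k$ to $0$.
\item $\Test(k)$ makes the run fail if $b_k=1$.
\item $\Copy(k)$ acts on cells $k,k+1$ and replaces $b_k$ by $b_k\vee b_{k+1}$.
\item $\Conj(k)$ acts on cells $k-1,k,k+1$ and replaces $(b,0,b')$ by $(b\wedge b',0,0)$.
\item $\Guess(k)$ acts on cells $k-1,k,k+1$ and replaces $(0,0,0)$ by $(1,0,0)$ or by $(0,0,1)$, the choice being free.
\end{itemize}
We consider only programs in which the zeros required by \Conj{} and \Guess{} are present in every run. A program is \emph{satisfiable} if one of its runs does not fail.

\subsection{The construction}\label{subsec:construction}

Take a program with $n$ instructions on $S$ cells, and an integer $L\geq3$. The instance of \Pb{} has $S$ shuttles and
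$$\nu=1,\qquad q=Ln,\qquad M=Lq,\qquad C=q+2.$$
We also set $E=2Ln$. Informally, $b_k=1$ will mean that shuttle $k$ is about $M$ time units behind schedule.

The demand is a sequence of \emph{rounds}, each with its own local time. A round has \emph{positions} $p_1<\cdots<p_S$, and the differences $p_{k+1}-p_k$ are its \emph{gaps}. To each cell $k$ it assigns a pair $(m_k,s_k)$, possibly marked with a sign $+$ or $-$. This means that a \emph{block} of $m_k$ units of users arrives at local time $p_k$, and that the position of cell $k$ in the next round is $p_k+s_k$, increased by $M$ if the pair is marked $+$ and decreased by $M$ if it is marked $-$. In addition, one gap of length exactly $2M$ may contain a \emph{floater}, which is one unit of users arriving at the midpoint of the gap. A floater is shown by a $\bullet$ between two pairs.

In the first round, $p_k=2Mk$. The instructions are translated one after the other. Each translation starts with \emph{spacing rounds}, which bring the gaps between the cells on which the instruction acts to $2M$, and all other gaps to $4M$. A spacing round has the pair $(1,1)$ on all cells on one side of some gap and $(2,2)$ on the other side. It moves that gap by one unit toward its target and leaves the other gaps unchanged. Then come the rounds listed below, in which all cells not concerned by the instruction have the pair $(2,2)$.
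$$
\begin{array}{l@{\qquad}l@{\qquad}l}
\hline
\Clear(k) & \mbox{one round} & (2,2)^+\\
\hline
\Test(k) & \mbox{one round} & (2,2)^-\\
 & \mbox{one round} & (2,2)^+\\
\hline
\Copy(k) & \mbox{one round} & (1,2)\bullet(1,2)\\
\hline
\Conj(k) & \mbox{phase 1: $L$ rounds} & (C,C)\quad(1,2)\bullet(1,2)\\
 & \mbox{phase 2: $L$ rounds} & (C,C)\quad(1,C)\bullet(C-1,C)\\
\hline
\Guess(k) & \mbox{one round} & (2,2)\quad(2,2)\quad(2,2)^-\\
 & \mbox{phase 1: $L$ rounds} & (C-1,C)\bullet(1,C)\quad(C,C)\\
 & \mbox{phase 2: $L$ rounds} & (1,2)\bullet(1,2)\quad(C,C)\\
\hline
\end{array}
$$
In the last round of $\Conj(k)$, the pairs of cells $k$ and $k+1$ are marked $+$. The translation of $\Guess(k)$ ends with that of $\Clear(k)$, spacing rounds included.

Let us follow the gaps, numbering the rounds of a phase by $t=0,\ldots,L-1$. In \Conj{}, the right inner gap stays equal to $2M$. The left inner gap is $2M-tq$ in phase~1, $M$ in phase~2, and $2M$ afterwards. In \Guess{}, until the final \Clear{}, the left inner gap stays equal to $2M$. The right inner gap is $M$ in phase~1, $M+tq$ in phase~2, and $2M$ afterwards. All other gaps stay in $[2M,6M]$. Call a gap \emph{wide} if it is at least $2M$ and \emph{narrow} otherwise. We have thus:
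\begin{equation}\label{eq:narrow}
\mbox{a round has at most one narrow gap, and the blocks bounding it have sizes $1$ and $C$.}
\end{equation}

Finally, add a common integer to all positions of all rounds so that the smallest is $0$, and let $\pi$ be the largest position plus $2M$. Number the rounds $0,\ldots,R-1$, let local time $p$ in round $i$ stand for time $i\pi+p$, and set $T=R\pi$. Arrivals in distinct rounds are then at least $2M$ apart. We have $R=O(nSM)$, and all the data are integers bounded by a polynomial in $n$, $S$, and $L$.

\subsection{Proof of Theorem~\ref{thm:lower}}

The theorem follows from three lemmas, whose proofs are given in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:program}
Deciding whether a program is satisfiable is NP-hard, even when $S$ is written in unary.
\end{lemma}

\begin{lemma}\label{lem:yes}
If the program is satisfiable, the instance has a feasible solution with integer loads and of value at most $M+C$.
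\end{lemma}

\begin{lemma}\label{lem:no}
If the instance has a feasible solution of value less than $2M-E$, the program is satisfiable.
\end{lemma}

The ratio of the two bounds is
$$\frac{2M-E}{M+C}=\frac{2L^2n-2Ln}{L^2n+Ln+2}\geq\frac{2L^2-2L}{L^2+L+2},$$
which exceeds $2-\eps$ for a constant $L$ depending only on $\eps$. A $(2-\eps)$-approximation algorithm would therefore decide satisfiability.\qed

\section{Proofs of the lemmas of Section~\ref{sec:lower}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:program}]
We first show that a program can maintain a list of bits stored in consecutive cells. The list starts with a dummy entry in cell $S$, which remains its last entry and plays no other role. The instructions $\Clear(k),\Copy(k)$ write $b_{k+1}$ into cell $k$. Applying them from left to right, we can shift any part of the list one cell to the left. Shifting a prefix duplicates its last entry. Shifting a prefix, possibly empty, and clearing the cell that follows it inserts a $0$. Shifting a suffix deletes the entry that precedes it.

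We can then replace two adjacent entries by their conjunction: insert a $0$ between them, apply \Conj{}, and delete the two zeros. We can also insert a pair freely chosen among $(1,0)$ and $(0,1)$: insert three zeros, apply \Guess{}, and delete the middle entry. Each insertion or duplication moves the left end of the list by one cell. A polynomial number of these operations needs thus polynomially many cells and instructions.

De Berg and Khosravi~\cite{dBK} proved that satisfiability is NP-complete for the following formulas. Each clause has at most three literals, all positive or all negative. The formula comes with a drawing without crossings, in which the variables are disjoint segments of the horizontal axis, the positive clauses are horizontal segments above the axis, the negative clauses are horizontal segments below it, and each clause is joined to its variables by vertical \emph{legs}.

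We process the variables from left to right, and the legs on each side from left to right. A clause is \emph{open} if some of its legs, but not all, have been processed. The list holds one entry for each open clause, equal to $1$ exactly when all its literals processed so far are false. The positive clauses come first, from the farthest from the axis to the nearest. The negative ones follow, from the nearest to the farthest.

To process a variable, insert a free pair $(P,Q)$ between the positive and the negative clauses. The choice $(0,1)$ means that the variable is true, and $(1,0)$ that it is false. Consider a leg from the variable to a positive clause. Every other open positive clause passes over this leg, and so is farther from the axis. Hence the entry of our clause, if it exists already, is next to $P$. Duplicate $P$. If the leg is the first of its clause, the left copy becomes the entry of the clause. Otherwise, replace this copy and the entry of the clause by their conjunction. If the leg is the last of its clause, apply \Test{} to the entry and delete it. Legs of negative clauses are treated symmetrically with $Q$. Finally, delete $P$ and $Q$.

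The runs correspond to the truth assignments, and a run fails exactly when some clause is false.
\end{proof}

In the remaining proofs, \emph{shuttle $k$ in round $i$} means departure $iS+k$, and times are local. The \emph{lateness} $w_k\geq0$ of the shuttle in a round is the amount by which its return from the previous round exceeds $p_k$. It is $0$ if the shuttle is back by time $p_k$, and in round $0$. For \Conj{} and \Guess{}, we call $X$, $Z$, $Y$ the shuttles $k-1$, $k$, $k+1$, in this order.

\begin{proof}[Proof of Lemma~\ref{lem:yes}]
Fix a run that does not fail. In each round, shuttle $k$ will carry at most $s_k\leq C$ units of users, and it will behave in one of three ways.
\begin{itemize}
\item It is \emph{on time} if it leaves at $p_k+s_k$. This is possible if $w_k=0$. Its next lateness is $0$, or $M$ if its pair is marked $-$.
\item It is \emph{delayed} if it leaves at $p_k+s_k+M$, and so starts loading no earlier than $p_k+M$. This is possible if $w_k\leq M$. Its next lateness is $M$, or $0$ if its pair is marked $+$. A shuttle whose pair is marked $-$ will never be delayed.
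\item A shuttle with the pair $(C,C)$ may be \emph{relieved} during a whole phase. In round $t$ of the phase, it leaves to $Z$ the $q$ units of its block that are on the side of $Z$, and it starts loading the two others at $p_k+M-tq$. Its next lateness is $M-(t+1)q$. This is possible if $w_k\leq M$ at the start of the phase, and $w_k=0$ at its end.
\end{itemize}
Unless it is relieved, a shuttle carries its whole block. A floater is carried by the shuttle on its right if that shuttle is on time. Otherwise it is carried by the shuttle on its left, which will then always be delayed, so that the floater is there when the loading starts.

We maintain $w_k\leq Mb_k$ between instructions. By default, a shuttle is on time if its bit is $0$ and delayed if its bit is $1$. This settles the spacing rounds, the cells not concerned by the instruction, and \Clear{}. The other instructions are handled as follows.
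\begin{itemize}
\item $\Test(k)$. We have $b_k=0$. The shuttle is on time and then delayed.
\item $\Copy(k)$. Shuttle $k+1$ follows its bit, and shuttle $k$ follows its new bit $b_k\vee b_{k+1}$.
\item \Conj{}. If $b_Y=1$, then $Z$ and $Y$ are delayed and $X$ follows its bit. If $b_Y=0$, then $Z$ and $Y$ are on time, while $X$ follows its bit in phase~1 and is relieved in phase~2. In both cases, the final marks bring $w_Z$ and $w_Y$ to $0$.
\item \Guess{}. The three shuttles are on time in the first round. For the outcome $(0,0,1)$, the shuttles $X$ and $Z$ stay on time and $Y$ is delayed. For the outcome $(1,0,0)$, the shuttles $X$ and $Z$ are delayed until the end, while $Y$ is relieved in phase~1 and on time afterwards. In phase~1, $Z$ then starts loading no earlier than $p_Z+M=p_Y$, as it must. The final \Clear{} brings $w_Z$ to $0$.
\end{itemize}
Each shuttle carries an interval of users of integer length, in the right order, and (i), (ii), (iv), (v), and (vi) hold. Shuttle $k$ always leaves in $[p_k,p_k+M+C]$. It carries users arrived before $p_k$ only when it is on time, and these users have arrived at $p_k-M$. So nobody waits more than $M+C$.

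It remains to check (iii). Across a wide gap and between two rounds, it follows from $M+C\leq2M$. In \Conj{}, $X$ leaves by $p_X+M+C$, and $Z$ leaves no earlier than $p_Z+s_Z$. The latter is at least $p_X+(M+q)+2=p_X+M+C$ in phase~1, and equals $p_X+M+C$ in phase~2. In both phases of \Guess{}, $Z$ leaves by $p_Z+M+C\leq p_Y+C$, and $Y$ leaves no earlier than $p_Y+C$, even when it is relieved.
\end{proof}

For the converse, we first show that a good solution has to respect the rounds.

\begin{claim}\label{claim:rounds}
In a feasible solution of value less than $2M$, the users of round $i$ are carried by the departures $iS+1,\ldots,iS+S$, and shuttle $k$ carries part of block $k$. Another shuttle can carry part of block $k$ only if it is the neighbor of $k$ across a narrow gap. A floater can be carried only by the two shuttles next to it.
\end{claim}

\begin{proof}
A block is an interval of users, which we cut into unit intervals. In each block, select the midpoint of one of them. In a block of size $C$ bounding a narrow gap, use the unit interval farthest from that gap.

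Two consecutive selected users never leave together. Across a wide gap or between two rounds, their arrival times differ by at least $2M$. Across a narrow gap, they are at distance $C$ in $(0,D(T)]$ by \eqref{eq:narrow}, whereas a departure carries a half-open interval of length at most $C$. The indices of the departures carrying the selected users are thus increasing, and the one for block $k$ of round $i$ is at least $iS+k$.

On the other hand, all users of round $i$ leave before time $(i+1)\pi$, and so with departures of index at most $(i+1)S$ by Claim~\ref{claim:basic}(c). The selected user of block $k$ is therefore carried by departure $iS+k$. The other assertions follow, because the departures carry consecutive intervals of users and no departure carries two users arrived $2M$ or more apart.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:no}]
Fix a feasible solution of value less than $2M-E$. By Claim~\ref{claim:rounds} and constraints (v) and (vi), shuttle $k$ starts loading at a time $\ell\geq p_k+w_k$. If it has load $x$ and its pair is unmarked, its next lateness is at least
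\begin{equation}\label{eq:late}
(\ell-p_k)+x-s_k.
\end{equation}
A mark $-$ adds $M$ to this bound.

Call a shuttle \emph{late} in a round if its lateness is at least $M-f$, where $f$ is the number of earlier rounds containing a floater. Each instruction has at most $2L$ such rounds, so $f\leq E$. We use two observations.
\begin{itemize}
\item[(A)] Suppose that a late shuttle carries its whole block and has an unmarked pair, with either $s_k=m_k$, or $s_k=m_k+1$ in a round containing a floater. Then it is late in the next round. This follows from \eqref{eq:late}.
\item[(B)] Suppose that a floater lies between cells $k$ and $k+1$, and that shuttle $k+1$ starts loading no earlier than $p_{k+1}+M-E$, which is the case if it is late. Then shuttle $k$ carries the whole floater and starts loading no earlier than $p_k+M$. Indeed, the floater arrives at $p_k+M=p_{k+1}-M$ and would wait at least $2M-E$ for shuttle $k+1$.
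\end{itemize}
By Claim~\ref{claim:rounds}, a shuttle that bounds no narrow gap carries its whole block.

We build a run that does not fail, and in which, between instructions, every shuttle whose bit is $1$ is late. By (A), this property is preserved by the spacing rounds and for the cells not concerned by the instruction. There is nothing to prove for \Clear{}.

Consider $\Test(k)$. If shuttle $k$ were late in the first round, its lateness in the second round would be at least $2M-E$, and the users of block $k$ that it carries then would wait too long. So $b_k=0$ and the run does not fail.

Consider $\Copy(k)$. By (A), each of the two shuttles stays late if it was late. If shuttle $k+1$ is late, then by (B) shuttle $k$ starts loading two units no earlier than $p_k+M$. It is thus late in the next round by \eqref{eq:late}.

Consider \Conj{}. We have to show that if $X$ and $Y$ are late at the start, then $X$ is late at the end. Shuttle $Y$ bounds no narrow gap, so by (A) it is late in each of the $2L$ rounds. By (B), in each of them $Z$ starts loading no earlier than $p_Z+M\geq p_X+2M$, and hence carries nothing from the block of $X$. So $X$ always carries its whole block, and it stays late by (A).

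Consider finally \Guess{}. After the first round, $Y$ is late because of the mark $-$. If $Y$ carries its whole block in each round of the two phases, it stays late by (A), and we choose the outcome $(0,0,1)$. Otherwise, in one of these rounds $Z$ carries part of the block of $Y$, and so starts loading no earlier than $p_Y\geq p_Z+M$. By (B), $X$ then starts loading no earlier than $p_X+M$, with its block and the floater, which make a load $m_X+1=s_X$. By \eqref{eq:late}, $X$ is late in the next round. It bounds no narrow gap, so it stays late until the end by (A), and we choose the outcome $(1,0,0)$.
\end{proof}

\end{document}
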